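# Exactness of score-based Bayesian change detection: Gaussian rigidity and its failure in high dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The score-based Shiryaev algorithm uses a multiple of a difference of Hyvärinen scores in place of the log-likelihood ratio. For a shift in the mean of white Gaussian noise, this substitution is exact. It is asked whether any other change from white Gaussian noise has this property. The answer is shown to be no for scalar observations and yes in every sufficiently high dimension, where a non-Gaussian post-change density is constructed. Equivalently, the Gaussian logarithmic Sobolev quotient has no positive critical points besides its minimizers on the line, but has others in high dimensions. A necessary and sufficient condition is also given for asymptotic optimality of the algorithm. It implies that, in any dimension, optimality for small shifts in one direction forces an independent Gaussian factor in that direction.

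**KEYWORDS:** Fisher divergence; Hyvärinen score; logarithmic Sobolev inequality; Shiryaev algorithm; unnormalized models

## 1. INTRODUCTION

The optimal algorithms of quickest change detection accumulate the log-likelihood ratio of the observations (Shiryaev 1963; Lorden 1971; Tartakovsky, Nikiforov, and Basseville 2014). For unnormalized models, this ratio is known only up to an additive constant. Wu et al. (2024) therefore built a cumulative sum (CUSUM) algorithm on the score of Hyvärinen (2005), and Banerjee and Tarokh (2024) did the same for the Shiryaev algorithm.

Banerjee and Tarokh give one example in which nothing is lost, a change from $\mathcal N(0,1)$ to $\mathcal N(\mu,1)$. They remark that score-based methods are suboptimal in general. Their example is special in two ways: the pre-change law is Gaussian, and the change is a shift. It is natural to ask whether, in the absence of loss, each feature forces the other.

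In this article, we answer this question. Call a pair of densities *exact* if the score-based statistic, for some multiplier, equals the classical Shiryaev statistic. We prove the following results.

1. If the algorithm is asymptotically optimal for arbitrarily small shifts in one direction, then the data have an independent Gaussian component in that direction.
2. If the pre-change law is $\mathcal N(0,1)$, the only exact pairs are the mean shifts. For $\mathcal N(0,I_d)$, the same holds among all changes that move the mean.
3. For every large $d$, there is a non-Gaussian density that forms an exact pair with $\mathcal N(0,I_d)$. Its multiplier tends to $1/6$ as $d\to\infty$.

Section 2 contains the definitions and a discussion of earlier work. In Section 3, we reduce optimality to a differential equation. Changes in location are treated in Section 4. The scalar and high-dimensional Gaussian cases are treated in Sections 5 and 6.

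## 2. BACKGROUND AND MOTIVATION

Independent observations $X_n\in\mathbb R^d$ have density $f_0$ for $n<\nu$ and density $f_1$ for $n\ge\nu$. The change point has the prior $\mathsf P(\nu=n)=\rho(1-\rho)^{n-1}$ with $0<\rho<1$. We write $\mathsf E_\infty$ and $\mathsf E_1$ for expectations under $f_0$ and $f_1$, and set

$$
\theta=|\log(1-\rho)|,\qquad h=\log\frac{f_1}{f_0},\qquad \mathbb D=\mathsf E_1[h],\qquad \mathbb D_F=\tfrac12\mathsf E_1|\nabla h|^2 .
$$

For a stopping time $\tau$, let $\mathrm{PFA}=\mathsf P(\tau<\nu)$ and $\mathrm{ADD}=\mathsf E[\tau-\nu\mid\tau\ge\nu]$. The smallest ADD subject to $\mathrm{PFA}\le\alpha$ is (Tartakovsky and Veeravalli 2005)

$$
\frac{|\log\alpha|}{\mathbb D+\theta}(1+o(1)),\qquad \alpha\to0. \tag{2.1}
$$

The Hyvärinen score is $\mathcal S_H(x,f)=\frac12|\nabla\log f(x)|^2+\Delta\log f(x)$. The score difference is

$$
Z=\mathcal S_H(\cdot,f_0)-\mathcal S_H(\cdot,f_1)=-\Delta h-\nabla\log f_0\cdot\nabla h-\tfrac12|\nabla h|^2 . \tag{2.2}
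$$

The algorithm of Banerjee and Tarokh (2024), with multiplier $\lambda>0$, is

$$
S_n=\frac{S_{n-1}+\rho}{1-\rho}\,e^{\lambda Z(X_n)},\quad S_0=0,\qquad \tau_{ss}=\min\{n:S_n\ge A\}. \tag{2.3}
$$

We call it *asymptotically optimal* if some thresholds $A_\alpha$ give $\mathrm{PFA}\le\alpha$ and the delay (2.1).

We call the pair $(f_0,f_1)$ *affine* if

$$
Z=\kappa(h-m)\qquad\text{for some }\kappa>0,\ m\in\mathbb R. \tag{2.4}
$$

The pair is *exact* when $m=0$. In that case, $S_n$ with $\lambda=1/\kappa$ is the posterior odds of a change, and the score-based CUSUM is the classical CUSUM.

These notions have a variational meaning. Under compactly supported, mass-preserving perturbations of $f_1$, the first variations of $\mathbb D_F$ and $\mathbb D$ are $Z$ and $h$. Also, (2.4) gives $\mathbb D_F=\kappa(\mathbb D-m)$. Thus a pair is exact precisely when $f_1$ is a critical point of the logarithmic Sobolev quotient $\mathbb D_F/\mathbb D$.

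The closest earlier work falls into four groups.

1. *Score-based detection.* Gaussian mean shifts without loss appear in Wu et al. (2024) and Banerjee and Tarokh (2024). Moushegian, Banerjee, and Tarokh (2026) weight the scores by a matrix, and give examples in which the log-likelihood ratio can and cannot be recovered. Adibi et al. (2025, 2026) use different increments. We know of no converse to the Gaussian example. For estimation, Nagai and Yano (2026) give a criterion for the efficiency of score matching.

2. *Mismatched increments.* Cooper and Meyn (2026) analyze CUSUM with a general increment under a Bayesian cost, and find that $h+\theta$ is asymptotically optimal. Section 3 is the counterpart of their first-order result for (2.3).

3. *Logarithmic Sobolev inequalities.* Equation (2.4) is the Euler–Lagrange equation studied by Rothaus (1981). For $f_0=\mathcal N(0,I_d)$, the quotient is at least one (Gross 1975), with equality only for shifts (Carlen 1991). Uniqueness theorems for the logarithmic Schrödinger equation (d'Avenia, Montefusco, and Squassina 2014; Troy 2016) concern $\kappa=1$. For $\kappa>1$, the potential is repulsive and uniqueness can fail (Carles and Su 2022). Our question involves all $\kappa$ at once.

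4. *Renormalization.* For Gaussian $f_0$, (2.4) is the fixed-point equation of the renormalization group in the local potential approximation (Felder 1987). The limiting profiles in Section 6 form the line of fixed points associated with Bardeen, Moshe, and Bander (1984). Fleming, Delamotte, and Yabunaka (2020) continued this line to finitely many components by formal and numerical methods, and their work suggested where to look. We construct the solutions rigorously and show that $m$ changes sign among them.

Throughout, $f_0\neq f_1$ are positive and smooth, and each has finite Fisher information $\int|\nabla\log f_i|^2f_i$. We also assume that $\mathbb D$, $\mathbb D_F$ and $\mathsf E_1|Z|$ are finite. We use cutoffs $\chi_n(x)=\chi(x/n)$, where $0\le\chi\le1$ is smooth, compactly supported, and equal to one on the unit ball. Integration by parts against $\chi_n$ gives $\mathsf E_1Z=\mathbb D_F$.

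## 3. FALSE ALARM AND DELAY ANALYSIS FOR AN ARBITRARY MULTIPLIER

In this section, we find the false-alarm exponent of (2.3) and use it to characterize optimality. Let $Y=\lambda Z+\theta$, and define

$$
\Lambda(\gamma)=\log\mathsf E_\infty e^{\gamma Y},\qquad \gamma_*=\sup\{\gamma\ge0:\Lambda(\gamma)\le\theta\}.
$$

Since $Y>0$ with positive probability, $\gamma_*$ is finite. By Fatou's lemma, $\Lambda(\gamma_*)\le\theta$.

**Lemma 3.1.** *As $A\to\infty$,*

$$
\frac{|\log\mathrm{PFA}(\tau_{ss})|}{\log A}\to\gamma_*,\qquad \frac{\mathrm{ADD}(\tau_{ss})}{\log A}\to\frac1{\lambda\mathbb D_F+\theta}.
$$

*Proof.* Let $V_n=\sum_{i\le n}Y(X_i)$. Then $S_n=\rho\sum_{j=0}^{n-1}e^{V_n-V_j}$ and $\mathrm{PFA}=\mathsf E_\infty e^{-\theta\tau_{ss}}$.

If $0<\gamma<\gamma_*$, then $\Lambda(\gamma)<\theta$ by convexity. A union bound and Markov's inequality give

$$
\mathrm{PFA}\le\sum_n e^{-\theta n}\,n\,(\rho n/A)^\gamma e^{n\Lambda(\gamma)^+}=O(A^{-\gamma}).
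$$

For the reverse bound, let $I(x)=\sup_{\gamma\ge0}\{\gamma x-\Lambda(\gamma)\}$. Cramér's theorem states, without moment assumptions, that $n^{-1}\log\mathsf P_\infty(V_n\ge nx)\to-I(x)$ (Cerf and Petit 2011). For $x>0$ and $n=\lceil\log(A/\rho)/x\rceil$, we have $\mathrm{PFA}\ge e^{-\theta n}\mathsf P_\infty(V_n\ge nx)$. Hence

$$
\limsup\frac{|\log \mathrm{PFA}|}{\log A}\le\bar\gamma:=\inf_{x>0}\frac{\theta+I(x)}x .
$$

For $0\le\gamma<\bar\gamma$, convex duality gives $\Lambda(\gamma)=\sup_x\{\gamma x-I(x)\}\le\theta$. Thus $\bar\gamma\le\gamma_*$.

Next, $(\tau_{ss}-\nu+1)^+$ is at most the time taken by the post-change random walk to pass $\log(A/\rho)$. The mean of that time is asymptotic to $\log A/\mathsf E_1Y$, by the elementary renewal theorem for walks with positive drift (Gut 2009). Conversely, $S_n\le\rho n\exp(V_n-\inf_jV_j)$, and $V_n/n\to\mathsf E_1Y>0$ almost surely. So $\liminf\tau_{ss}/\log A\ge1/\mathsf E_1Y$ almost surely. In particular, $\mathrm{PFA}\to0$, and Fatou's lemma completes the proof. □

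**Theorem 3.2.**

1. *Algorithm (2.3) is asymptotically optimal if and only if the pair is affine, $m>-\theta$, and*
$$
\lambda=\frac{\theta}{\kappa(m+\theta)}. \tag{3.1}
$$
2. *If $\mathsf E_\infty e^{\lambda Z}\le1$, then $\lambda\mathbb D_F\le\mathbb D$. Equality holds if and only if $\lambda Z=h$.*

*Proof.* If $\mathsf E_\infty e^g\le1$, Jensen's inequality gives $\mathsf E_1[g-h]\le\log\mathsf E_\infty e^g\le0$. Moreover, $\mathsf E_1[g-h]=0$ only when $g=h$. Taking $g=\lambda Z$ proves part 2.

By Lemma 3.1, optimality means $\gamma_*\mathsf E_1Y=\mathbb D+\theta$. Taking $g=\gamma_*Y-\theta$ shows that this holds exactly when $\gamma_*Y=h+\theta$. If $\gamma Y=h+\theta$ for some $\gamma>0$, then $\Lambda(\gamma)=\theta$, so $\gamma=\gamma_*$ by convexity. Finally, $\gamma Y=h+\theta$ is (2.4) with $\kappa=1/(\gamma\lambda)$ and $m=(\gamma-1)\theta$. □

By (3.1), a single multiplier is optimal for two different priors only if the pair is exact. A multiplier tuned to the prior can do more. For example, the pair $\mathcal N(0,I_d)$, $\mathcal N(0,\sigma^2I_d)$ is affine with

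$$
\kappa=1+\sigma^{-2},\qquad m=d(\tanh\log\sigma-\log\sigma).
$$

It is not exact for any $\sigma\ne1$. Nevertheless, a decrease in variance can be detected with asymptotically optimal delay for every $\rho$.

## 4. OPTIMALITY FOR CHANGES IN LOCATION

In this section, we show that optimality for shifts characterizes Gaussian factors. For a positive smooth density $f$, let $L_f=\Delta+\nabla\log f\cdot\nabla$. A subscript $e$ on a function denotes its derivative along the unit vector $e$.

The first part of the next lemma uses a cutoff argument in the manner of Brezis (1984). We apply it to second derivatives of a log density, following the idea of Li and Yau (1986).

**Lemma 4.1.** *Let $\varphi$ be smooth.*

1. *If $L_f\varphi\ge\varphi^2$ wherever $\varphi>0$, then $\varphi\le0$.*
2. *If $\varphi$ and $L_f\varphi$ belong to $L^2(f)$, then $\nabla\varphi\in L^2(f)$ and $\int (L_f\varphi) f=0$.*

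*Proof.* For part 1, integration by parts and completion of a square give

$$
\int\varphi_+^3\chi_n^6f\le-\int\nabla\varphi\cdot\nabla(\varphi_+\chi_n^6)f\le9\int\varphi_+^2\chi_n^4|\nabla\chi_n|^2f .
$$

By Hölder's inequality, $\int\varphi_+^3\chi_n^6f\le9^3\int|\nabla\chi_n|^6f\to0$.

For part 2, testing against $\varphi\chi_n^2$ gives

$$
\int\chi_n^2|\nabla\varphi|^2f\le2\int|\varphi L_f\varphi|f+4\int\varphi^2|\nabla\chi_n|^2f .
$$

Thus $\nabla\varphi\in L^2(f)$, and $\int\chi_n(L_f\varphi)f=-\int\nabla\chi_n\cdot\nabla\varphi\,f\to0$. □

**Lemma 4.2.** *Let $f$ have finite Fisher information, and let $\kappa\ge0$. Suppose that $\partial_e[\mathcal S_H(\cdot,f)+\kappa\log f]$ is constant. Then $\kappa>0$, and under $f$ the variable $e\cdot X$ is Gaussian with variance $1/\kappa$ and independent of $X-(e\cdot X)e$.*

*Proof.* Let $\ell=\log f$. The hypothesis reads $L_f\ell_e=c-\kappa\ell_e$ for a constant $c$. Since $\int\ell_ef=0$, Lemma 4.1(2) gives $c=0$ and $\nabla\ell_e\in L^2(f)$.

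Differentiating again, we find that $P=-\ell_{ee}$ satisfies

$$
L_fP=|\nabla\ell_e|^2-\kappa P\ge P(P-\kappa). \tag{4.1}
$$

Lemma 4.1(1), applied to $P-\kappa$, gives $P\le\kappa$.

Now test $L_f\ell_e=-\kappa\ell_e$ against $(e\cdot x)\chi_n$:

$$
\int\big[\chi_nP-(e\cdot x)\nabla\chi_n\cdot\nabla\ell_e\big]f=\kappa\int\big[\chi_n+(e\cdot x)\partial_e\chi_n\big]f .
$$

The functions $|x||\nabla\chi_n|$ are uniformly bounded and tend to zero pointwise. Hence $\int Pf=\kappa$, and so $P\equiv\kappa$. Equation (4.1) now gives $\nabla\ell_e=-\kappa e$. Thus $\ell$ is a quadratic in $e\cdot x$ plus a function of the remaining coordinates. Integrability forces $\kappa>0$. □

**Theorem 4.3.** *Fix $f_0$ and $e$, and consider the post-change densities $f_0(\cdot-se)$. The following are equivalent.*

1. *For each member of some sequence of nonzero shifts $s\to0$, algorithm (2.3) is asymptotically optimal for some $\lambda$ and $\rho$.*
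2. *Under $f_0$, the variable $e\cdot X$ is Gaussian and independent of $X-(e\cdot X)e$.*
3. *The pair is exact for every $s\ne0$.*

*Proof.* Assume statement 1. By Theorem 3.2, $Z_s=\kappa_s(h_s-m_s)$ along the sequence. Pointwise, $Z_s/s\to\partial_e\mathcal S_H(\cdot,f_0)$ and $h_s/s\to-\partial_e\log f_0$. The second limit is not constant, because $f_0$ is integrable. Evaluating at two points where it differs shows that $\kappa_s$ and $\kappa_sm_s/s$ converge. Lemma 4.2 then gives statement 2.

Under statement 2, (2.2) gives $\sigma^2Z=h$, where $\sigma^2$ is the variance of $e\cdot X$. This is statement 3, which implies statement 1 by Theorem 3.2. □

For the rest of the article, $f_0=\mathcal N(0,I_d)$. Equation (2.4) becomes

$$
\Delta h-x\cdot\nabla h+\tfrac12|\nabla h|^2+\kappa(h-m)=0. \tag{4.2}
$$

Differentiating once and twice gives

$$
L_{f_1}h_e=(1-\kappa)h_e,\qquad L_{f_1}h_{ee}=(2-\kappa)h_{ee}-|\nabla h_e|^2. \tag{4.3}
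$$

**Theorem 4.4.** *Let $f_0=\mathcal N(0,I_d)$, and let $f_1$ have mean $\mu\ne0$. If (2.3) is asymptotically optimal for some $\lambda$ and $\rho$, then $f_1=\mathcal N(\mu,I_d)$.*

*Proof.* The pair is affine by Theorem 3.2. Since $\nabla h=\nabla\log f_1+x$, we have $\mathsf E_1\nabla h=\mu$. Lemma 4.1(2) and (4.3) give $(1-\kappa)\mu=0$, so $\kappa=1$.

The function $\mathcal S_H(\cdot,f_0)+\log f_0$ is constant. By (2.4), so is $\mathcal S_H(\cdot,f_1)+\log f_1$. Apply Lemma 4.2 to $f_1$ in every direction. □

## 5. EXACTNESS FOR SCALAR GAUSSIAN OBSERVATIONS

In this section, we remove the condition on the mean when $d=1$. Equation (4.2) then has solutions other than shifts, but we can determine the sign of $m$ for all of them.

**Theorem 5.1.** *Let $f_0=\mathcal N(0,1)$, and let $(f_0,f_1)$ be affine.*

1. *If $\kappa>2$, then $m>0$.*
2. *If $\kappa\le2$, then $m\le0$, with equality only if $f_1=\mathcal N(\mu,1)$ for some $\mu$.*

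*In particular, the only exact pairs are the mean shifts.*

*Proof.* Put $v=(h-m)/2$, $u=e^v$ and $q=f_0u'$. Then $\mathsf E_\infty u^2=e^{-m}$, and (4.2) reads

$$
u''-xu'+\kappa u\log u=0,\qquad\text{that is,}\qquad q'=-\kappa f_0u\log u. \tag{5.1}
$$

The function $q'$ is integrable, so $q$ has limits at $\pm\infty$. A nonzero limit would make $|u|$ grow like $e^{x^2/2}/|x|$, contradicting $u\in L^2(f_0)$. Hence

$$
q(\pm\infty)=0,\qquad \mathsf E_\infty[u\log u]=0. \tag{5.2}
$$

*The case $\kappa>2$.* The function $y=f_0^{1/2}(u-1)$ satisfies

$$
y''+Wy=0,\qquad W=\kappa\frac{u\log u}{u-1}+\frac12-\frac{x^2}4 .
$$

Its zeros are simple, because $u\not\equiv1$.

We first show that the components of $\{u>1\}$ are bounded. Suppose that $u>1$ on a right half-line. There $q$ is strictly decreasing. It must stay positive, since otherwise $u\to-\infty$. So $u$ increases, and for large $x$,

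$$
q(x)\ge\kappa\,u(x)\log u(x)\int_x^\infty f_0\ge\kappa\,u(x)\log u(x)\,\frac{xf_0(x)}{1+x^2}.
$$

Thus $v'\ge\kappa xv/(1+x^2)$, and $v\ge cx^\kappa$ for some $c>0$ and all large $x$. It follows that $W\to\infty$. Then $y$ must oscillate, which is a contradiction. Left half-lines are excluded by symmetry.

We now use a reflection argument of Sturm type (compare Makai 1952). Let $(x_1,x_2)$ be a component of $\{u>1\}$ with $x_2\ge0$. Set

$$
y_1(s)=y(x_2-s),\qquad y_2(s)=-y(x_2+s).
$$

These functions have the same initial data at $s=0$. The ratio $u\log u/(u-1)$ exceeds one for $u>1$ and is less than one for $u<1$. Also, $|x_2-s|\le|x_2+s|$ for $s\ge0$. Therefore, as long as both functions are positive,

$$
(y_2'y_1-y_2y_1')'=[W(x_2-s)-W(x_2+s)]\,y_1y_2>0 .
$$

So $y_2/y_1$ increases from one, and $y_2>y_1>0$ on $(0,x_2-x_1)$.

Since $f_0(x_2+s)\le f_0(x_2-s)$, this has two consequences. First, $u(x_2-s)-1<1-u(x_2+s)<1$. Second, the function $f_0(u-1)^3=f_0^{-1/2}y^3$ has a negative integral over the union of the component and its mirror image.

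A component with $x_2<0$ is reflected about $x_1$ in the same way. Distinct components have mirror images in distinct components of $\{u<1\}$. We conclude that $u<2$ and $\mathsf E_\infty(u-1)^3<0$.

Finally, $u^2-1-2u\log u\le(u-1)^3/3$. Indeed, the right side minus the left side vanishes with its derivative at $u=1$, and has second derivative $2(u-1)^2/u$. By (5.2),

$$
e^{-m}-1=\mathsf E_\infty[u^2-1-2u\log u]<0 .
$$

*The case $\kappa\le2$.* By (4.3), Lemma 4.1(1) applies to $-h''$. So $v$ is convex. By uniqueness for (5.1), $v$ is not constant on any interval. The line therefore splits into at most two intervals on which $v'\neq0$, and $q$ vanishes at both ends of each.

Consider such an interval $J$ with $v'>0$; the other case is symmetric. Since $q'=-\kappa f_0uv$, the function $v$ has one zero in $J$, at which $q$ attains its maximum $q_*$. For $0<r<q_*$, let $x_-(r)<x_+(r)$ solve $q=r$, and put $v_\pm=v(x_\pm)$. Using $q=f_0uv'$, we obtain

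$$
\tfrac12v_\pm(r)^2=\int_r^{q_*}\frac{v'(x_\pm(t))^2}{\kappa t}\,dt .
$$

Convexity gives $v_+\ge|v_-|$. Changing variables from $x$ to $q$ on each side of the zero,

$$
\int_Jf_0(u^2-1)\,dx=\frac2\kappa\int_0^{q_*}\left[\frac{\sinh v_+}{v_+}-\frac{\sinh v_-}{v_-}\right]dr\ge0 .
$$

Summing over the intervals gives $e^{-m}\ge1$. Equality forces $v'(x_-(r))=v'(x_+(r))$ for every $r$. Then $v'$ is a nonzero constant on $J$, so $J=\mathbb R$ and $f_1$ is a shift of $f_0$. □

With a multiplier tuned to the prior, non-Gaussian changes can be detected optimally even on the line.

**Corollary 5.2.** *For $f_0=\mathcal N(0,1)$, there are non-Gaussian densities $f_1$ for which (2.3), with the multiplier (3.1), is asymptotically optimal for every $\rho$.*

*Proof.* Felder (1987) proves that, for each real $n\in(2,4)$, the equation

$$
\tfrac12V''-\tfrac12V'^2-\tfrac{n-2}2xV'+nV=0
$$

has a nonquadratic solution on $\mathbb R$. Then $u(x)=\exp\{-V(x/\sqrt{n-2})\}$ solves (5.1) with $\kappa=2n/(n-2)>2$.

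The proof that $u<2$ used no integrability, so $f_1\propto u^2f_0$ is a density. Boundedness of $u$ and the identity $\mathsf E_\infty u'^2=\kappa\mathsf E_\infty[u^2\log u]$ give the standing assumptions. Now $m>0$ by Theorem 5.1, and Theorem 3.2 applies. □

## 6. EXACTNESS FOR HIGH-DIMENSIONAL GAUSSIAN OBSERVATIONS

In this section, we show that the conclusion of Theorem 5.1 fails in high dimensions.

**Theorem 6.1.** *For every sufficiently large $d$, there are a spherically symmetric, non-Gaussian density $f_1$ on $\mathbb R^d$ and a number $\lambda_d>0$ such that, with $f_0=\mathcal N(0,I_d)$,*

$$
\lambda_d\big[\mathcal S_H(x,f_0)-\mathcal S_H(x,f_1)\big]=\log\frac{f_1(x)}{f_0(x)}\qquad\text{for all }x.
$$

*As $d\to\infty$, we have $\lambda_d\to1/6$ and $\mathbb D\sim1/(6d)$.*

*Proof.* Put $\delta=2/d$, $z=|x|^2/d$ and $\kappa=2k$. By (4.2), we need a smooth nonlinear function $g$ on $[0,\infty)$ such that

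$$
\delta zg''+(1-z)g'+\tfrac12\delta zg'^2+kg=0,\qquad M:=\mathsf E_\infty e^{g}=1. \tag{6.1}
$$

We construct a family of global solutions of the differential equation, and then show that $M-1$ changes sign in this family.

Consider the initial value problem

$$
\delta zp''+(1+\delta-z-zp)p'+(k-1-p/2)p=0,\qquad p(0)=b, \tag{6.2}
$$

with $b\in[1/4,1]$ and $|k-3|\le0.1$. Near zero, it is equivalent to

$$
p'(z)=\frac1\delta\int_0^1w^{1/\delta}F(wz)\,dw,\qquad F=z(1+p)p'-(k-1-p/2)p .
$$

On a small complex disc, this is a contraction for $p'$. So there is a unique solution analytic at zero, and it depends continuously on $(b,k)$. Define $g$ by

$$
k\delta g=\delta zp'+(1-z)p-\tfrac12zp^2. \tag{6.3}
$$

Differentiation and (6.2) give $g'=-p/\delta$. Hence $g$ solves the differential equation in (6.1).

Fix $R=100$ and let $\delta<R^{-2}$. Constants below do not depend on $\delta$, $b$ or $k$.

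**Step 1: The solution for $z\le1-R\sqrt\delta$.** Write

$$
s=1-z,\quad a=s+\delta-zp,\quad\beta=k-1-p/2,\quad r=-p'/p,\quad\varepsilon=ar-\beta .
$$

We claim that the solution exists for $s\ge R\sqrt\delta$ and satisfies

$$
\tfrac43<sr<6,\qquad0<p\le s^{4/3},\qquad a\ge s/2,\qquad|\varepsilon|\le180\,\delta/s^2. \tag{6.4}
$$

At $z=0$, we have $\varepsilon=0$, so the bounds on $sr$ hold there. Suppose that $4/3\le sr\le6$ on an initial interval. Integration gives $0<p\le s^{4/3}$. Since $(1-s)s^{1/3}<1/2$, we get $zp\le s/2$ and $s/2\le a\le s+\delta$. Also, $1.4\le\beta\le2.1$.

Equation (6.2) says that $\delta zr'=\delta zr^2-\varepsilon$. Therefore

$$
\delta z\varepsilon'=-a\varepsilon+\delta zr\,(a'+ar-p/2),\qquad a'=-1-p+zpr .
$$

The second term in the first equation is at most $90\delta/s$ in absolute value. So $|\varepsilon|$ decreases whenever it exceeds $180\delta/s^2$. This bound increases with $z$, and hence is never exceeded. In particular, $|\varepsilon|\le0.018$, and $sr=s(\beta+\varepsilon)/a$ lies in $[1.38,4.24]$. The claim follows by continuation.

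**Step 2: The solution near $z=1$.** Set

$$
z=1+\sqrt\delta\,\xi,\qquad p=t\sqrt\delta\,\psi(\xi),
$$

with $t>0$ chosen so that $\psi(-R)=1$. By (6.4), $t=O(\delta^{1/6})$ and $|\psi'(-R)|\le6/R$. Also, $0<\psi\le(|\xi|/R)^6$ for $\xi\le-R$. Equation (6.2) becomes

$$
z\psi''+(\sqrt\delta-\xi-tz\psi)\psi'+\big(k-1-\tfrac12t\sqrt\delta\,\psi\big)\psi=0. \tag{6.5}
$$

As $\delta\to0$, this tends to Hermite's equation $\Psi''-\xi\Psi'+(k-1)\Psi=0$. Its solutions of polynomial growth at $-\infty$ are the multiples of $e^{\xi^2/4}D_{k-1}(-\xi)$, where $D_{k-1}$ is the parabolic cylinder function. For noninteger $k$ (Whittaker and Watson 1927, Chapter 16),

$$
e^{\xi^2/4}D_{k-1}(-\xi)\sim\frac{\sqrt{2\pi}}{\Gamma(1-k)}\,\xi^{-k}e^{\xi^2/2},\qquad\xi\to+\infty .
$$

Let $\Psi_k$ be the multiple with $\Psi_k(-R)=1$. Then $\Psi_3=(\xi^2-1)/(R^2-1)$. As $\xi\to+\infty$, the ratio $\Psi_k/\xi^3$ tends to $+\infty$ for $2.9\le k<3$, and to $-\infty$ for $3<k\le3.1$.

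Suppose that $\delta\to0$ and $k\to\bar k$, with $b$ arbitrary. By continuous dependence, every subsequence has a further subsequence along which $\psi$ converges to a solution of Hermite's equation. The bound for $\xi\le-R$ identifies this solution. Hence

$$
\psi\to\Psi_{\bar k}\quad\text{in }C^1\text{ on compact intervals}. \tag{6.6}
$$

**Step 3: Global solutions.** Fix $0<\eta\le0.1$ such that $1/2<\Psi_k(R)<3/2$ for $|k-3|\le\eta$. Let

$$
\mathcal R=[1/4,1]\times[3-\eta,3+\eta],\qquad B(\xi)=2(\xi/R)^3 .
$$

By (6.6), for small $\delta$ we have $0<\psi(R)<B(R)$ for all $(b,k)\in\mathcal R$. The solution continues as long as $0<\psi<B$, because (6.5) is linear in $\psi'$.

Let $O_+$ be the set of parameters for which $\psi$ first leaves this region, on $\xi>R$, by reaching $B$. Let $O_-$ be the set for which it first leaves by reaching $0$.

Both kinds of exit are transversal. At $0$, this follows from uniqueness. At $B$, note that the left side of (6.5), evaluated at $B$, is at most

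$$
B\big[6/\xi^2+9\sqrt\delta/\xi+k-4\big]<0. \tag{6.7}
$$

A tangential contact would thus have $(\psi-B)''>0$, which is impossible at a first contact from below. So $O_+$ and $O_-$ are disjoint and open in $\mathcal R$.

The computation (6.7) with $\delta=t=0$ shows that $\Psi_k/\xi^3$ has no positive local maximum and no negative local minimum on $(R,\infty)$. Hence $\Psi_{3-\eta}$ stays positive and crosses $B$, while $\Psi_{3+\eta}$ stays below $B$ and crosses $0$. By (6.6), for small $\delta$ the side $k=3-\eta$ lies in $O_+$, and the side $k=3+\eta$ lies in $O_-$.

Let $G=\mathcal R\setminus(O_+\cup O_-)$. On this compact set the solution is global, and $0<\psi<B$ for $\xi\ge R$.

**Step 4: Estimates on $G$.** From now on, regard $g$ as a function of $\xi$, and write $\dot g=dg/d\xi$. We have

$$
\dot g=-t\psi,\qquad kg=t(z\psi'-\xi\psi)-\tfrac12t^2z\psi^2 .
$$

Thus $g=O(t)$ on $|\xi|\le R$. Integrating the bounds of Steps 1–3 gives

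$$
|g|+|\dot g|\le Ct(1+|\xi|)^7,\qquad g\le C+\tfrac37\xi^2\,\mathbf 1_{\{\xi<0\}}. \tag{6.8}
$$

The second bound uses $p\le s^{4/3}$ on the left and $p>0$ on the right. For fixed $\delta$, it bounds $g$ from above, so $M$ is continuous on $G$ by dominated convergence.

Write $\mathsf E$ for $\mathsf E_\infty$. The variable $\xi$ is a standardized chi-squared variable. Its moments satisfy

$$
\mathsf E\xi^j=(j-1)\big(\mathsf E\xi^{j-2}+\sqrt\delta\,\mathsf E\xi^{j-1}\big), \tag{6.9}
$$

and so converge to the standard normal moments. Chernoff's bound gives $\mathsf P(\xi\le-x)\le e^{-x^2/2}$ for $x>0$. Since $3/7<1/2$, the expectation $\mathsf E[e^{g^+}(1+|\xi|)^j]$ is bounded for each $j$.

The operator $\mathcal L=z\partial_\xi^2-\xi\partial_\xi$ is symmetric for the law of $\xi$. Its monic polynomial eigenfunctions $Q_j$, with $\mathcal LQ_j=-jQ_j$, are rescaled Laguerre polynomials and form an orthogonal basis. As $\delta\to0$, they converge to the monic Hermite polynomials $H_j$. Equation (6.1) reads $(\mathcal L+k)g=-\frac12z\dot g^2$, and hence

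$$
\mathsf E[gQ_j]\,(j-k)=\tfrac12\mathsf E[z\dot g^2Q_j]. \tag{6.10}
$$

The boundary terms vanish by (6.8).

Take any sequence $\delta\to0$ with $(b,k)\in G$ and $b\to\bar b$. Since $0<\psi<B$ for $\xi\ge R$, (6.6) forces $k\to3$. Consequently, $g/t\to-H_3/(3(R^2-1))$. Write $g=\omega Q_3+\tilde g$, with $\tilde g$ orthogonal to $Q_3$. Then

$$
\omega\sim-\frac t{3(R^2-1)},\qquad g/\omega\to H_3,\qquad\dot g/\omega\to3H_2. \tag{6.11}
$$

The last two limits are locally uniform. By (6.8), the errors also tend to zero in every moment. Finally, (6.10) and Parseval's identity give

$$
(\mathsf E\tilde g^2)^{1/2}=O(t^2),\qquad k-3=O(t)=O(\delta^{1/6}). \tag{6.12}
$$

**Step 5: The size of $\omega$.** By (6.4), $p$ converges locally uniformly on $0\le z<1$ to the solution $p_0$ of

$$
(1-z-zp_0)p_0'+(2-p_0/2)p_0=0,\qquad p_0(0)=\bar b .
$$

This solution decreases strictly to zero as $z\to1$. Its inverse satisfies a linear equation, whose solution is

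$$
z=\frac{p^{1/2}}{(4-p)^{5/2}}\big[K(p)-K(\bar b)\big],\qquad K(p)=\frac{4(4-p)^{3/2}}{p^{1/2}}+6\int_0^p\sqrt{\frac{4-w}w}\,dw .
$$

Thus $1-z=K(\bar b)\sqrt p/32+O(p)$ as $p\to0$, and

$$
\lim_{s\to0}\frac{p_0(1-s)}{s^2}=c(\bar b):=\left(\frac{32}{K(\bar b)}\right)^2 .
$$

Since $r=(\beta+\varepsilon)/a$, (6.4) also gives

$$
\frac d{ds}\log\frac{p(1-s)}{s^2}=r-\frac2s=O\left(\frac{|k-3|}s+s^{-2/3}+\frac\delta{s^3}\right).
$$

Fix $R'\ge R$ and $s_0\in(0,1)$. By (6.12), the integral of the right side over $[R'\sqrt\delta,s_0]$ is $O(s_0^{1/3}+R'^{-2})+o(1)$. At the lower endpoint, (6.11) gives

$$
\frac{p(1-R'\sqrt\delta)}{R'^2\delta}\sim-\frac{3\omega}{\sqrt\delta}\,(1-R'^{-2}).
$$

Let $\delta\to0$, and then let $R'\to\infty$ and $s_0\to0$. We obtain

$$
\omega\sim-\tfrac13c(\bar b)\sqrt\delta. \tag{6.13}
$$

**Step 6: The total mass.** We have $\mathcal Le^{g/2}=-\frac k2ge^{g/2}$, so $\mathsf E[ge^{g/2}]=0$. Taylor's formula and Step 4 give

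$$
M-1=\mathsf E\big[e^g-1-ge^{g/2}\big]=\tfrac1{24}\mathsf Eg^3+\tfrac1{48}\mathsf Eg^4+O(t^5). \tag{6.14}
$$

We use the identities

$$
H_2^2=H_4+4H_2+2,\qquad H_3^2=H_6+9H_4+18H_2+6,
$$

and the fact that $H_j$ has squared Gaussian norm $j!$. They give $\mathsf Eg^4\sim3348\,\omega^4$.

By (6.11), (6.12) and the Cauchy–Schwarz inequality,

$$
\mathsf Eg^3=\omega^3\mathsf EQ_3^3+\mathsf E\big[\tilde g(g^2+\omega gQ_3+\omega^2Q_3^2)\big]
=\omega^3\mathsf EQ_3^3+3\omega^2\mathsf E[\tilde gQ_3^2]+o(\omega^4).
$$

Equation (6.10) yields

$$
\frac{\mathsf E[\tilde gQ_3^2]}{\omega^2}=\sum_{j\le6,\ j\ne3}\frac{\mathsf E[z(\dot g/\omega)^2Q_j]\;\mathsf E[Q_3^2Q_j]}{2(j-k)\,\mathsf EQ_j^2}\ \to\ -18-648+972=306 .
$$

The three terms come from $j=0,2,4$.

Next, $Q_3=H_3+\sqrt\delta(4-6\xi^2)+6\delta\xi$. By (6.9), the moments of $\xi$ of orders $3,5,7,9$ are asymptotic to $2,20,210,2520$ times $\sqrt\delta$. Hence

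$$
\mathsf EQ_3^3=\mathsf EH_3^3+3\sqrt\delta\,\mathsf E[H_3^2(4-6\xi^2)]+O(\delta)=(1116-684)\sqrt\delta+O(\delta).
$$

Substituting into (6.14) and using (6.13), with $c=c(\bar b)$, we find

$$
M-1=18\,\omega^3\sqrt\delta+108\,\omega^4+o(\delta^2)=\tfrac23c^3(2c-1)\,\delta^2+o(\delta^2). \tag{6.15}
$$

**Step 7: Choice of the parameters.** We have

$$
K(1)=18\sqrt3+4\pi<44<32\sqrt2<15^{3/2}<K(1/4).
$$

Thus $c(1/4)<1/2<c(1)$. Since (6.15) holds along every sequence, the following is true for all small $\delta$: at points of $G$, we have $M<1$ when $b=1/4$ and $M>1$ when $b=1$.

By Tietze's theorem, extend $M-1$ from $G$ to these two sides of $\mathcal R$, keeping its signs there. Then extend it to a continuous function $F_1$ on $\mathcal R$. Let

$$
F_2=\operatorname{dist}(\cdot,\mathcal R\setminus O_+)-\operatorname{dist}(\cdot,\mathcal R\setminus O_-).
$$

This function vanishes exactly on $G$ and has opposite signs on the sides $k=3\pm\eta$. By the Poincaré–Miranda theorem, $F_1$ and $F_2$ have a common zero. It is a point of $G$ with $M=1$.

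At this point, set $f_1=e^gf_0$ and $\lambda_d=1/(2k)$. By (6.1), the pair is exact, and (6.8) gives the standing assumptions. The density is not Gaussian, because $p$ is not constant.

Finally, $k\to3$, and (6.15) forces $c(\bar b)=1/2$ at every limit point $\bar b$. Therefore

$$
\mathbb D=\mathsf E[ge^g-e^g+1]\sim\tfrac12\mathsf Eg^2\sim3\omega^2\sim\frac\delta{12}=\frac1{6d}.\qquad\square
$$

We add two remarks on this result.

1. A product of exact pairs with a common multiplier is exact. Products of the density in Theorem 6.1 therefore give non-Gaussian exact pairs with arbitrarily large $\mathbb D$.
2. Appending an unchanged Gaussian coordinate also preserves exactness. So there is a critical dimension $d_*$ such that an exact pair other than a shift exists if and only if $d\ge d_*$. Theorems 5.1 and 6.1 give $2\le d_*<\infty$. Our proof gives no numerical upper bound on $d_*$.

## 7. CONCLUSION

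We characterized the models for which the score-based Shiryaev algorithm is asymptotically optimal. For small changes in location, optimality requires a Gaussian factor in the direction of the change. For scalar Gaussian noise, the mean shift is the only change for which the score-based and classical statistics agree, although a multiplier tuned to the prior is asymptotically optimal for other changes. In high dimensions, the two statistics also agree for certain non-Gaussian changes. The dimension at which this first happens remains open.
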